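# One Convex-Concave Step from a Random Cloud: Sharp Rates for Lloyd's Algorithm in Wasserstein Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating a probability measure on $\mathbb R^d$ by $N$ equally weighted points is a basic task in machine learning. The standard method minimizes the Wasserstein distance with a variant of Lloyd's algorithm. The objective is non-convex, yet a single step from a random cloud is observed to be nearly optimal. The known guarantee on the squared error is only $N^{-1/(2d-1)}$, whereas the optimal order is $N^{-2/d}$. We determine the true rate. We view the step as a convex-concave procedure in the Wasserstein space and show that long cells force near-ties in the concave part, which are unlikely at a random cloud. For every compactly supported target, the squared error after one step is $O(N^{-2/(d+1)})$ with exponential tails, and this exponent is sharp. If the target is bounded below on a convex support, the expected squared error has the optimal order $N^{-2/d}$, without any smoothness assumption. Both upper bounds extend to all later iterates and, up to a geometrically decaying term, to gradient descent with any constant step size in $(0,1]$.

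## 1 Introduction

Replacing a probability measure $\rho$ by a uniform measure on $N$ points is needed in balanced clustering, free-support barycenters [1] and blue-noise sampling [2]. The usual criterion is the Wasserstein distance $W_2$, and the usual solver is Lloyd's algorithm with cells of equal mass. It transports $\rho$ optimally to the current points, then moves each point to the barycenter of the mass it receives. The objective has critical points whose error does not vanish as $N\to\infty$ [3, Remark 2]. Convergence of the iterates to a critical point [4] therefore does not control the quality of the output.

Mérigot, Santambrogio and Sarrazin [3] gave a quantitative explanation for the success of the method. After one step, they bound the squared error by $N^{-1/d}$ for a well-separated initial cloud and by $N^{-1/(2d-1)}$ for an i.i.d. one. For gradient descent their rate is at best $N^{-1/d^2}$. These bounds are far from the optimal order $N^{-2/d}$, and the authors leave the gap open [3, Remark 3 and Section 5]. The bounds also rank the two initializations in the opposite order from their experiments. On a truncated Gaussian in the plane, a random start gives about $N^{-0.95}$ and a grid about $N^{-0.8}$, while the proven rates are $N^{-1/3}$ and $N^{-1/2}$. To our knowledge these guarantees have not been improved, and recent work still builds on them [5].

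Bonet, Aubin-Frankowski and Mroueh [6] recently lifted the convex-concave procedure (CCCP) [7] to the Wasserstein space. They split an objective into two functionals that are convex under every linear motion of the particles, and linearize the concave part. They prove stationarity guarantees and apply them to kernel discrepancies. We apply this splitting to quantization, where it yields bounds on the objective itself.

**Contributions.** We prove that one Lloyd step from a random cloud has squared error $O(N^{-2/(d+1)})$ for every compactly supported target (Theorem 1). The rate improves to the optimal $N^{-2/d}$ for targets bounded below on a convex support (Theorem 2). A single example shows that both results are sharp (Theorem 3). Finally, a monotonicity property of the concave part (Proposition 1) carries the upper bounds along the whole trajectory, for all step sizes in $(0,1]$ (Corollary 1).

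**Notation.** Throughout, $d\ge2$, $Q=[0,1]^d$, and $\rho$ is a Borel probability measure on $Q$. We write $x=(x',s(x))$, with $x'\in\mathbb R^{d-1}$ and $s(x)$ the last coordinate. Lebesgue measure is denoted by $|A|$ and cardinality by $\#J$. For a cloud $Y=(y_1,\dots,y_N)$ we set $\mu_Y=\frac1N\sum_i\delta_{y_i}$. Clouds carry the inner product $\langle Y,Z\rangle_N=\frac1N\sum_i\langle y_i,z_i\rangle$, with norm $\|\cdot\|_N$. The barycenter of a nonzero finite measure is the mean of its normalization.

## 2 Background

We first recall the facts on semi-discrete transport and on CCCP that we need.

**Partitions.** A *partition* of $\rho$ is a tuple $(\rho_1,\dots,\rho_N)$ of probability measures with average $\rho$. We denote their barycenters by $B=(b_1,\dots,b_N)$. Partitions encode the couplings of $\rho$ and $\mu_Y$, so
$$W_2^2(\rho,\mu_Y)=\min_{(\rho_i)}\ \frac1N\sum_i\int|x-y_i|^2\,d\rho_i(x).$$
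The optimal partition is unique if $\rho$ has a density and the $y_i$ are distinct. Otherwise our results hold for any measurable choice.

**Laguerre cells.** Let $\Omega\subset Q$ be a compact convex set carrying $\rho$. Given $\psi\in\mathbb R^N$, put
$$\ell_i(x)=\langle x,y_i\rangle-\psi_i,\qquad u=\max_j\ell_j,\qquad f_i=u-\ell_i,\qquad P_i=\{x\in\Omega:f_i(x)=0\}.$$
By Kantorovich duality [8, Theorem 1.39], $\psi$ can be chosen so that, in every optimal partition, each $\rho_i$ is carried by $P_i$. We always use such a $\psi$. The functions $f_i$ are convex and nonnegative, and the cells $P_i$ are compact and convex.

**The convex-concave procedure.** Suppose that $F=F^+-F^-$ with $F^\pm$ convex in the positions of the particles. On clouds, the Wasserstein CCCP of [6] takes a subgradient $B$ of $F^-$ at $Y$ and moves to the minimizer of $Z\mapsto F^+(Z)-\langle B,Z-Y\rangle_N$.

## 3 Lloyd's Algorithm as a Wasserstein CCCP

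This section introduces the decomposition, reduces the analysis of the trajectory to its first step, and states the tools used for that step. Proofs are in Appendix B.

### 3.1 The Decomposition

Let $F(Y)=\frac12W_2^2(\rho,\mu_Y)$. Expanding the square gives $F=F^+-F^-$, where
$$F^+(Y)=\tfrac12\|Y\|_N^2+\tfrac12\int|x|^2d\rho,\qquad F^-(Y)=\frac{G(Y)}N,\qquad G(Y)=\max_{(\rho_i)}\sum_i\langle y_i,b_i\rangle.\tag{1}$$
The function $G$ is a maximum of linear functions, so it is jointly convex in all the particles. The barycenters $B$ of an optimal partition form a subgradient of $F^-$. The CCCP step is therefore $Y\mapsto B$, which is Lloyd's step. More generally, we study
$$Y^{k+1}=(1-\tau_k)Y^k+\tau_kB^k,\qquad \tau_k\in(0,1],\tag{2}$$
where $B^k$ comes from an optimal partition for $Y^k$. Wherever $F$ is differentiable its gradient is $Y-B$, so (2) is gradient descent.

The quality of a step is measured by the *residual* of the optimal partition,
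$$R_p=\frac1N\sum_i\int|x-b_i|^p\,d\rho_i(x)\ \ge\ W_p^p(\rho,\mu_B).\tag{3}$$

### 3.2 Analysis Along the Iterates

The analysis of gradient descent in [3] tracks the distances between points, and its lower bound on them decays exponentially. We track the residual instead.

**Proposition 1.** *Let $R_2^k$ be the residual at step $k$ of (2), with $Y^0\in Q^N$. Then $R_2^{k+1}\le R_2^k-\|B^{k+1}-B^k\|_N^2$. Consequently, for all $k\ge0$,*
$$W_2^2(\rho,\mu_{Y^k})\le R_2^0+\|Y^k-B^k\|_N^2,\tag{4}$$
$$W_2^2(\rho,\mu_{Y^k})\le R_2^0+d\prod_{j<k}(1-\tau_j)^2.\tag{5}$$

Inequality (4) is a Polyak–Łojasiewicz inequality with additive term $R_2^0$. It remains to bound this term.

### 3.3 Near-Ties in the Concave Part

The *loss* of a partition with barycenters $\tilde B$ is $G(Y)-\sum_i\langle y_i,\tilde b_i\rangle\ge0$. We will show that if many cells are long, some partition with small loss has very different barycenters. Such partitions are built by exchanging mass.

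**Lemma 1 (Exchange).** *Let $(\rho_j)$ be optimal and fix $i$. Let $\alpha\le\rho_i$ and $\beta_j\le\rho_j$, $j\ne i$, be nonnegative measures with $\alpha(Q)=\sum_j\beta_j(Q)>0$. Let $x_\alpha$ be the barycenter of $\alpha$. There is a partition that assigns $\rho_i-\alpha+\sum_j\beta_j$ to $i$ and leaves $\rho_j$ unchanged whenever $\beta_j=0$. It moves $b_i$ by $\sum_j\int(x-x_\alpha)\,d\beta_j$, and its loss is*
$$\sum_j\int\langle y_j-y_i,x-x_\alpha\rangle\,d\beta_j(x)=\sum_j\int\big(f_i(x)+f_j(x_\alpha)\big)\,d\beta_j(x).\tag{6}$$

A near-tie of this kind means that $G$ bends sharply close to $Y$. The next two lemmas show that a convex function can do this only on a small set. They play the role of the isolation lemma [9] and of the winner-gap bounds of smoothed analysis [10].

**Lemma 2.** *Let $g:\mathbb R^k\to\mathbb R$ be convex, $r\in(0,1]$ and $\lambda>0$. Let $A$ be the set of $t\in\mathbb R^k$ for which some $a\in[0,1-r]^k$ satisfies*
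$$g(t+z)\ge g(t)+\sum_{i=1}^k\big(a_iz_i+r(z_i-\lambda)_+\big)\qquad\text{for all }z\in\mathbb R^k.\tag{7}$$
*Then $|A|\le(16e\lambda/r)^k$.*

For a convex $g:\mathbb R\to\mathbb R$, let $\partial_\varepsilon g(t)$ be the interval of all $p$ such that $g(t+z)\ge g(t)+pz-\varepsilon$ for every $z$.

**Lemma 3.** *If $g:\mathbb R\to\mathbb R$ is convex with slopes in $[0,1]$, then $\int_{\mathbb R}|\partial_\varepsilon g(t)|^2dt\le8\varepsilon$.*

A related estimate, for the image of a small ball under the subdifferential, appears in [11].

## 4 Rates from a Random Cloud

We now bound the residual under the following model, which includes the i.i.d. setting of [3]. Working in $Q$ is only a normalization, since translating or dilating $Y$ does not change the optimal partitions.

**Assumption 1.** The points $y_1,\dots,y_N$ are independent, and each has a density on $Q$ bounded by $\Lambda$.

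**Arbitrary targets.** The first result places no condition on $\rho$. It may be discrete, singular or disconnected.

**Theorem 1.** *Let Assumption 1 hold, let $p\ge1$, and put $p_*=2d/(d+1)$. There is $C=C(d,p,\Lambda)$ such that, for every $\rho$ on $Q$, every $N\ge2$ and every $t\ge0$, with probability at least $1-e^{-t}$,*
$$W_p^p(\rho,\mu_B)\le R_p\le\frac{Ct}N+C\begin{cases}N^{-p/d}&p<p_*,\\ N^{-2/(d+1)}\log N&p=p_*,\\ N^{-2/(d+1)}&p>p_*.\end{cases}$$
*In particular, $\mathbb E R_2\le C'N^{-2/(d+1)}$ and $\mathbb E R_1\le C'N^{-1/d}$, with $C'=C'(d,\Lambda)$.*

Taking $p=2$ and $t=N^{(2d-2)/(2d-1)}$ recovers [3, Corollary 5] with a smaller failure probability. For $p<p_*$, the order $N^{-p/d}$ is the best that any $N$-point measure achieves for the uniform target.

**Targets bounded below.** A lower bound on the target gives the optimal order in $W_2$.

**Theorem 2.** *Let Assumption 1 hold. Let $\Omega\subset Q$ be a convex body carrying $\rho$, and suppose that $\rho(A)\ge m|A|$ for all Borel $A\subset\Omega$, with $m>0$. There is $C=C(d,\Omega)$ such that*
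$$\mathbb E\,W_2^2(\rho,\mu_B)\le\mathbb E R_2\le C\Lambda^{1-1/d}\,m^{-1/d}\,N^{-2/d}.$$

For the truncated Gaussian of [3] this gives $N^{-1}$, in line with the observed $N^{-0.95}$.

If the $y_i$ are i.i.d. with law $\sigma$ and the optimal map between $\rho$ and $\sigma$ is bi-Lipschitz, the stability estimates of [12] bound $R_2$ by a multiple of $W_2^2(\sigma,\mu_Y)$. That route loses a logarithm in the plane, and it requires regularity that our hypotheses do not provide.

**Sharpness.** The exponent in Theorem 1 reflects the $N^{(d-1)/(d+1)}$ vertices of a random polytope in a ball [13, 14]. This suggests the extremal example.

**Theorem 3.** *Let $\Omega$ be the ball inscribed in $Q$, let the $y_i$ be i.i.d. uniform on $\Omega$, and let $p\ge1$. There is $c=c(d,p)>0$ such that, for every $N$, some deterministic probability density $\rho\ge cN^{-2/(d+1)}$ on $\Omega$ satisfies*
$$\mathbb E\,W_p^p(\rho,\mu_B)\ge cN^{-2/(d+1)}.$$

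The worst-case squared error of one step is thus exactly of order $N^{-2/(d+1)}$. For $m\asymp N^{-2/(d+1)}$ we have $m^{-1/d}N^{-2/d}\asymp N^{-2/(d+1)}$, so the power of $m$ in Theorem 2 cannot be improved either.

**Remark 1 (Grids are worse).** Let $N=n^d$ with $n$ odd, let $Y$ be the regular grid, and let $\rho$ be uniform on the two faces $\{s=0\}$ and $\{s=1\}$ of $Q$. The transport problem separates over the coordinates. Each point of the middle layer receives half of its mass from each face, so $W_2^2(\rho,\mu_B)\ge N^{-1/d}/4$. Random clouds therefore have a strictly better worst-case rate than grids in every dimension $d\ge2$.

**The whole trajectory.** Combining these bounds with Proposition 1 gives the following.

**Corollary 1.** *Run (2) from a cloud satisfying Assumption 1. Then (4) and (5) hold for all $k$ with $\mathbb ER_2^0\le CN^{-2/(d+1)}$. Under the hypotheses of Theorem 2 they hold with $\mathbb ER_2^0\le C\min F$, and in that case Lloyd's algorithm ($\tau_k=1$) satisfies*
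$$\mathbb E\sup_{k\ge1}F(Y^k)\le C\min F.$$
*The constants do not depend on $N$ or on the step sizes.*

With a constant step $\tau$, the second term in (5) is below $N^{-2/d}$ after $O(\tau^{-1}\log N)$ iterations. For the targets of Theorem 2, the additive term in (4) has the order of $\min F$. This is the matching asked for in [3, Section 5], obtained along randomly initialized trajectories.

## 5 Conclusion

We analyzed Lloyd's algorithm for uniform quantization through its difference-of-convex structure. Joint convexity of the concave part makes near-ties rare at a random cloud, and this limits the number of long cells. Its homogeneity makes the residual monotone. Together these give the sharp one-step rates $N^{-2/(d+1)}$ for arbitrary targets and $N^{-2/d}$ for targets bounded below on a convex support. It remains open whether later iterates reach $N^{-2/d}$ for every target.

# Appendix

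Appendix A lists the limits of the results, and Appendix B contains the proofs.

## A Limitations

The constants depend on the dimension, and each transport problem is assumed to be solved exactly. Theorem 2 is a bound in expectation and needs a convex support. In Theorem 3 the target depends on $N$, though not on the cloud, and the bound concerns the first step only. At $p=p_*$ our upper and lower bounds differ by a factor $\log N$.

## B Proofs

### B.1 Proof of Proposition 1

Put $D=B^{k+1}-B^k$. Optimality in (1) at $Y^k$ and at $Y^{k+1}$ gives $\langle Y^k,D\rangle_N\le0\le\langle Y^{k+1},D\rangle_N$. Since $\tau_kB^k=Y^{k+1}-(1-\tau_k)Y^k$, it follows that $\langle B^k,D\rangle_N\ge0$. Hence
$$\|B^{k+1}\|_N^2\ge\|B^k\|_N^2+\|D\|_N^2.$$
This is the first claim, because $R_2^k=\int|x|^2d\rho-\|B^k\|_N^2$.

Let $E_k=W_2^2(\rho,\mu_{Y^k})$. The bias-variance identity in each cell gives $E_k=R_2^k+\|Y^k-B^k\|_N^2$, which implies (4). Using the partition of step $k$ as a competitor for $Y^{k+1}$,
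$$E_{k+1}\le R_2^k+(1-\tau_k)^2\|Y^k-B^k\|_N^2=(1-\tau_k)^2E_k+\big(1-(1-\tau_k)^2\big)R_2^k.$$
Thus $E_{k+1}-R_2^0\le(1-\tau_k)^2(E_k-R_2^0)$. As $E_0-R_2^0=\|Y^0-B^0\|_N^2\le d$, we obtain (5). ∎

### B.2 Proof of Lemma 1

Assign $\rho_j-\beta_j+\frac{\beta_j(Q)}{\alpha(Q)}\alpha$ to each $j\ne i$. This completes a partition. It moves $b_j$ by $-\int(x-x_\alpha)\,d\beta_j$, and it moves $b_i$ by the opposite of the sum of these vectors. This gives the left side of (6). For $x\in P_j$, using $x_\alpha\in P_i$,
$$\langle y_j-y_i,x-x_\alpha\rangle=(\ell_j-\ell_i)(x)+(\ell_i-\ell_j)(x_\alpha)=f_i(x)+f_j(x_\alpha).\qquad∎$$

### B.3 Proof of Lemma 2

Let $Z\subset\mathbb R^k\times[0,1]^k$ consist of the pairs $(t,p)$ such that (7) holds for some $a\in[0,1-r]^k$ with $p-a\in[r/4,3r/4]^k$. The sets $A$ and $Z$ are closed, and $|Z|\ge|A|(r/2)^k$.

If $(t,p)\in Z$, then (7) gives
$$g(t+z)-g(t)-\langle p,z\rangle\ge\frac r4\|z\|_1-kr\lambda\qquad\text{for all }z.$$
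So $g-\langle p,\cdot\rangle$ attains its minimum, and every minimizer is within $\ell^1$-distance $4k\lambda$ of $t$. For fixed $p$, the section $\{t:(t,p)\in Z\}$ therefore lies in one $\ell^1$-ball of radius $4k\lambda$. This ball has volume $(8k\lambda)^k/k!\le(8e\lambda)^k$. Integrating over $p\in[0,1]^k$ gives $|Z|\le(8e\lambda)^k$. ∎

### B.4 Proof of Lemma 3

Let $g^*$ be the convex conjugate of $g$, and put $\Delta(t,p)=g(t)+g^*(p)-pt\ge0$. Then $p\in\partial_\varepsilon g(t)$ if and only if $\Delta(t,p)\le\varepsilon$, and this forces $p\in[0,1]$.

Fix $p$ with $g^*(p)<\infty$. The function $\Delta(\cdot,p)$ is convex, with derivative $g'-p$ almost everywhere. Its total variation on the interval $\{\Delta(\cdot,p)\le\varepsilon\}$ is at most $2\varepsilon$. By Fubini's theorem,
$$\int_{\mathbb R}\int_{\partial_\varepsilon g(t)}|p-g'(t)|\,dp\,dt\le2\varepsilon.$$
The inner integral is at least $|\partial_\varepsilon g(t)|^2/4$. ∎

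### B.5 Proof of Theorem 1

Take $\Omega=Q$ and note that $\Lambda\ge1$. Let $c_i\in Q$ be a vector of coordinatewise medians of $\rho_i$. For $\delta\in(0,1]$ put
$$w_i=\rho_i\{x:s(x)\ge s(c_i)+\delta\}\le\tfrac12,\qquad K(\delta)=(\Lambda N)^{\frac{d-1}{d+1}}\delta^{-p_*}.$$
We first prove that, for a constant $C_d$ depending only on $d$,
$$\mathbb P\Big(\sum_iw_i>C_d\big(K(\delta)+t\big)\Big)\le e^{-K(\delta)-t}.\tag{8}$$
Set $\varepsilon=(\delta/(\Lambda N))^{2/(d+1)}\le1$, $r=\delta/3$ and $\lambda=6\varepsilon/\delta$. The choice of $\varepsilon$ ensures that
$$\Lambda N\varepsilon\delta^{-2}=\varepsilon^{-(d-1)/2}\delta^{-1}=K(\delta).\tag{9}$$

**Step 1: sorting the cells into classes.** Consider an index $i$ with $w_i>0$. Let $\beta_i$ be the restriction of $\rho_i$ to $\{s\ge s(c_i)+\delta\}$. Let $\alpha_i\le\rho_i$ have mass $1/2$ and be carried by $\{s\le s(c_i)\}$. Denote the barycenters of $\beta_i$ and $\alpha_i$ by $x_i^+$ and $x_i^-$. Both lie in $P_i$.

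Choose a multiple $h_i$ of $r$ in $[s(c_i)+r,\,s(c_i)+2r]$. It lies in $(0,1)$, so it takes at most $3/\delta$ values. Define
$$L_i^+=s(x_i^+)-h_i\ge r,\qquad L_i^-=h_i-s(x_i^-)\ge r,\qquad q_i=\frac{L_i^-x_i^++L_i^+x_i^-}{L_i^-+L_i^+}.$$
Then $q_i\in P_i$ and $s(q_i)=h_i$.

We use Minty's change of variables [15] in the first $d-1$ coordinates. Cut $[0,2]^{d-1}$ into $O_d(\varepsilon^{-(d-1)/2})$ boxes of diameter at most $2\sqrt\varepsilon$. Put $i$ and $j$ in the same class if $h_i=h_j$ and the points $y_i'+q_i'$ and $y_j'+q_j'$ lie in the same box. By (9) there are $O_d(K(\delta))$ classes. Within a class,
$$\langle y_j-y_i,q_j-q_i\rangle=\langle y_j'-y_i',q_j'-q_i'\rangle\le\tfrac14\big|(y_j'+q_j')-(y_i'+q_i')\big|^2\le\varepsilon.\tag{10}$$

**Step 2: exchanges within a class are cheap.** Let $i\ne j$ be in the same class. The affine function $\varphi=\ell_j-\ell_i$ is nonnegative on $P_j$ and nonpositive on $P_i$. By (10), $\varphi(q_j)\le\varepsilon$ and $-\varphi(q_i)\le\varepsilon$. Since $\varphi(x_j^-)\ge0$, the definition of $q_j$ gives
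$$\varphi(x_j^+)\le\Big(1+\frac{L_j^+}{L_j^-}\Big)\varphi(q_j)\le\frac{2L_j^+}r\,\varepsilon=\lambda L_j^+.$$
In the same way, $-\varphi(x_i^-)\le\lambda L_i^-$. Adding the two bounds,
$$\langle y_j-y_i,x_j^+-x_i^-\rangle\le\lambda\,s(x_j^+-x_i^-),\qquad\text{where }s(x_j^+-x_i^-)\ge2r.\tag{11}$$

**Step 3: many simultaneous near-ties.** Within each class, greedily form disjoint blocks of indices whose weights $w_i$ sum to a number in $[1,3/2)$. Stop when the remaining weight is less than $1$. If $M$ is the total number of blocks, then
$$\sum_iw_i\le\tfrac32M+O_d(K(\delta)).\tag{12}$$

Choose a leader $i$ in each block. The other members have total weight at least $1/2$. Scale their measures $\beta_j$ by a common factor so that their total mass is $1/2$, and exchange them for $\alpha_i$ by Lemma 1. By (11), this raises $s(b_i)$ by some $r_i\ge r$, at a loss of at most $\lambda r_i$. After multiplying all exchanged measures by $r/r_i$, it raises $s(b_i)$ by exactly $r$, at a loss of at most $\lambda r$. In particular $s(b_i)\in[0,1-r]$.

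The blocks are disjoint, so any subset of these exchanges can be performed together, and their losses add. Let $I$ be a set of leaders and $z\in\mathbb R^I$. Let $Y^z$ be the cloud obtained by adding $z_i$ to $s(y_i)$ for each $i\in I$. Perform the exchanges of those $i\in I$ with $z_i>\lambda$, and use the resulting partition as a competitor in (1). This gives
$$G(Y^z)\ge G(Y)+\sum_{i\in I}\big(s(b_i)z_i+r(z_i-\lambda)_+\big)\qquad\text{for all }z\in\mathbb R^I.\tag{13}$$

**Step 4: near-ties are unlikely.** For a deterministic set $I$ of size $k$, let $A_I$ be the closed set of clouds for which (13) holds with some numbers $a_i\in[0,1-r]$ in place of $s(b_i)$. Fix all coordinates of $Y$ except $(s(y_i))_{i\in I}$. Since $G$ is jointly convex, Lemma 2 bounds the volume of the corresponding section of $A_I$ by $(16e\lambda/r)^k$.

Given the points outside $I$, the points in $I$ have a joint density of at most $\Lambda^k$ on $Q^k$. As $\lambda/r=18\varepsilon/\delta^2$, Fubini's theorem gives $\mathbb P(A_I)\le(288e\Lambda\varepsilon/\delta^2)^k$. By Step 3, the event $M\ge k$ implies $Y\in A_I$ for some $I$ of size $k$. By (9), the union of these events has probability at most
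$$\binom Nk\Big(\frac{288e\Lambda\varepsilon}{\delta^2}\Big)^k\le\Big(\frac{288e^2K(\delta)}k\Big)^k.$$
For $k=\lceil288e^3K(\delta)+t\rceil$ this is at most $e^{-k}\le e^{-K(\delta)-t}$. Together with (12), this proves (8).

**Step 5: summing over scales.** The hypotheses are invariant under the symmetries of $Q$, so (8) holds for both tails of every coordinate. Apply it with $t+\log(2d)$ in place of $t$, to these $2d$ tails and to all $\delta=2^{-l}$, $l\ge0$. Since $K(2^{-l})\ge2^l$, the total failure probability is at most $e^{-t}\sum_le^{-2^l}\le e^{-t}$.

Outside the failure event, monotonicity in $\delta$ gives, for all $\delta\in(0,1]$,
$$\frac1N\sum_i\rho_i\{\|x-c_i\|_\infty\ge\delta\}\le C\min\big\{1,(N^{-1/d}/\delta)^{p_*}\big\}+\frac{Ct}N,$$
with $C=C(d,\Lambda)$. Jensen's inequality gives $\int|x-b_i|^pd\rho_i\le2^p\int|x-c_i|^pd\rho_i$. Therefore
$$R_p\le C(d,p,\Lambda)\Big(\frac tN+\int_0^1\delta^{p-1}\min\big\{1,(N^{-1/d}/\delta)^{p_*}\big\}\,d\delta\Big).$$
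Split the integral at $N^{-1/d}$ and use $p_*/d=2/(d+1)$ to obtain the three cases. The bounds in expectation follow by integrating the tail, since $1<p_*<2$. ∎

### B.6 Proof of Theorem 2

Let $\varepsilon=(\Lambda mN^2)^{-1/d}$. The claim is that $\mathbb ER_2\le C\Lambda\varepsilon$. Since $R_2\le d$ and $\Lambda\ge1$, we may assume that $\varepsilon\le1$. It suffices to treat one coordinate, say the last. Let $V_i$ be the variance of $s$ under $\rho_i$.

Let $g_i$ be $G$ viewed as a function of $s(y_i)$ alone. It is convex with slopes in $[0,1]$. Put $r_i=|\partial_{2\varepsilon}g_i(s(y_i))|$. Conditioning on the other points and using Lemma 3,
$$\mathbb E\,r_i^2\le16\Lambda\varepsilon.\tag{14}$$
If a partition has loss at most $2\varepsilon$, then (1) shows that $s(\tilde b_i)\in\partial_{2\varepsilon}g_i(s(y_i))$. So the values of $s(\tilde b_i)$ for two such partitions differ by at most $r_i$.

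We will show that every cloud of distinct points in $Q$ satisfies
$$\sum_iV_i\le\frac94\sum_ir_i^2+\frac{C\varepsilon^{1-d}}{mN},\qquad C=C(d,\Omega).\tag{15}$$
The theorem follows from (14) and (15), because the points are almost surely distinct and $\varepsilon^{1-d}/(mN^2)=\Lambda\varepsilon$.

Distinct cells overlap in Lebesgue-null sets, and $N\rho=\rho_i$ on the part of $P_i$ outside the other cells. Hence $|P_i|\le1/(mN)$. Consider the convex sets
$$U_i=\{x\in\Omega:f_i(x)\le\varepsilon\}\supset P_i.$$
Call $i$ *large* if $|U_i|\ge3^{d+1}/(mN)$, and *small* otherwise.

**Step 1: large indices.** Let $i$ be large. Let $x^+$ and $x^-$ maximize and minimize $s$ over $P_i$, and put $T^\pm(x)=(x+b_i+x^\pm)/3$. The points sent into $P_i$ by $T^+$ or $T^-$ have volume at most $2\cdot3^d/(mN)$. So there is $A\subset U_i$ of volume $3^d/(mN)$ with $T^\pm(A)\subset\Omega\setminus P_i$.

The uniform probability $\beta^\pm$ on $T^\pm(A)$ has density $mN$. It is therefore dominated by $\sum_{j\ne i}\rho_j$, and can be written as $\sum_{j\neq i}\beta_j$ with $\beta_j\le\rho_j$. Exchange it for $\alpha=\rho_i$.

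To bound the loss, let $\tilde x=T^\pm(x)\in P_j$ with $x\in A$. The vector $y_j-y_i$ is a subgradient of $f_i$ at $\tilde x$, and $\tilde x+\frac12(\tilde x-b_i)=\frac12(x+x^\pm)$. Thus
$$\tfrac12\langle y_j-y_i,\tilde x-b_i\rangle\le f_i\big(\tfrac12(x+x^\pm)\big)-f_i(\tilde x)\le\tfrac\varepsilon2.$$
By (6), each of the two exchanges has loss at most $\varepsilon$. The barycenters of $\beta^+$ and $\beta^-$ differ by $(x^+-x^-)/3$. Hence $s(x^+-x^-)\le3r_i$, and $V_i\le\frac94r_i^2$.

**Step 2: small indices have large dual regions.** This step adapts the duality between sections and their polars from Monge–Ampère theory [16]. Define
$$v(y)=\max_{x\in\Omega}\big(\langle x,y\rangle-u(x)\big),\qquad D(y)=\{x\in\Omega:u(x)+v(y)-\langle x,y\rangle\le\varepsilon/2\},$$
$$S_i=\{y_i+z:\ \langle z,x-\bar x\rangle\le\varepsilon/2\ \text{ for all }x,\bar x\in U_i\}.$$
We claim that
$$P_i\subset D(y)\subset U_i\qquad\text{for all }y\in S_i.\tag{16}$$
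Write $y=y_i+z$ and $\phi=f_i-\langle z,\cdot\rangle$, so that $D(y)=\{x\in\Omega:\phi(x)\le\min_\Omega\phi+\varepsilon/2\}$. Fix $x_0\in P_i$. On $U_i$ we have $\phi\ge\phi(x_0)-\varepsilon/2$. Any $x\in\Omega\setminus U_i$ can be written as $x_0+\kappa(x_1-x_0)$ with $\kappa>1$, $x_1\in U_i$ and $f_i(x_1)=\varepsilon$. By convexity,
$$\phi(x)-\phi(x_0)\ge\kappa\varepsilon-\kappa\varepsilon/2>\varepsilon/2.$$
These two bounds show that $x_0\in D(y)$ and that no point outside $U_i$ is in $D(y)$. This proves (16).

Next, all the sets $S_i$ lie in a fixed cube. Let $\varrho$ be the inradius of $\Omega$. Since $f_i$ is $\sqrt d$-Lipschitz and vanishes at $x_0$, we have $f_i\le d$ on $\Omega$. By convexity, $U_i$ contains $x_0+\frac\varepsilon d(\Omega-x_0)$, and hence a ball of radius $\varepsilon\varrho/d$. So $|z|\le d/(4\varrho)$ whenever $y_i+z\in S_i$. Thus $S_i\subset Q'$ for an axis-parallel cube $Q'$ depending only on $d$ and $\Omega$.

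Finally, John's theorem provides a point $c$ and a centered ellipsoid $E$ with $c+E\subset U_i\subset c+dE$. Then $S_i\supset y_i+\frac\varepsilon{4d}E^\circ$, where $E^\circ$ is the polar ellipsoid. The product $|E||E^\circ|$ depends only on $d$. For small $i$ this gives
$$|S_i|\ge a:=c_d\,\varepsilon^dmN,$$
with $c_d>0$. For each small $i$, fix a Borel set $S_i'\subset S_i$ of volume exactly $a$.

**Step 3: pooling.** Let $\omega(y)$ be the length of the $(\varepsilon/2)$-subdifferential of $v(y',\cdot)$ at $s(y)$. This interval contains $s(x)$ for every $x\in D(y)$. The slopes of $v(y',\cdot)$ lie in $[0,1]$, so Lemma 3 gives $\int_{Q'}\omega^2\le C\varepsilon$.

Let $J=J(y)$ be the set of small $i$ with $y\in S_i'$. We claim that
$$\sum_{i\in J}V_i\le2\omega(y)^2+\sum_{i\in J}r_i^2.\tag{17}$$
Assume that $J\ne\emptyset$ and put $\pi=\sum_{j\in J}\rho_j$. By (16), $\pi$ is carried by $D(y)$, and $P_j\subset U_i$ for all $i,j\in J$. Let $\pi^+\le\pi$ be a unit of mass with the highest values of $s$, and $\pi^-\le\pi$ a unit of mass with the lowest. Let $s^+\ge s^-$ be the means of $s$ under these two measures.

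Fix $i\in J$, and write $\pi^+=\sum_{j\in J}\beta_j$ with $\beta_j\le\rho_j$. Exchanging $\alpha=\rho_i-\beta_i$ for the $\beta_j$, $j\ne i$, assigns $\pi^+$ to $i$. (If $\alpha=0$, no exchange is needed.) By the right side of (6), the loss is at most $2\varepsilon$. The same holds for $\pi^-$, so $r_i\ge s^+-s^-$.

The sets $\{s>s^+\}$ and $\{s<s^-\}$ each have $\pi$-mass at most $1$, and $|s-s^-|\le\omega(y)$ on $D(y)$. Therefore
$$\sum_{i\in J}V_i\le\int(s-s^-)^2d\pi\le2\omega(y)^2+\#J\,(s^+-s^-)^2,$$
which proves (17).

Integrating (17) over $Q'$ and dividing by $a$ gives
$$\sum_{i\text{ small}}V_i\le\frac{C\varepsilon}a+\sum_{i\text{ small}}r_i^2.$$
With Step 1, this proves (15). ∎

### B.7 Proof of Theorem 3

After a translation and a dilation, we may take $\Omega$ to be the unit ball centered at $0$. Let $\gamma$ be the uniform probability on $\Omega$.

**Step 1: normal cones are small.** Let
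$$\Gamma_i=\{x:\langle x,y_i\rangle>\langle x,y_j\rangle\text{ for all }j\ne i\},\qquad X=\sum_i\gamma(\Gamma_i)^2.$$
Almost surely, these cones cover $\mathbb R^d$ up to a null set. The number $\mathbb EX$ is the probability that two independent uniform unit vectors $\xi_1,\xi_2$ are maximized over the cloud at the same point $y$.

Suppose that this happens and that the angle between the two vectors is $\vartheta$. Then $\langle\xi_1+\xi_2,y\rangle\le2\cos(\vartheta/2)$. So one of the two caps $\{x\in\Omega:\langle\xi_l,x\rangle>\cos(\vartheta/2)\}$ contains no point of the cloud. Each cap has $\gamma$-measure at least $c_d\vartheta^{d+1}$, and $\vartheta$ has density at most $C_d\vartheta^{d-2}$. Hence, for some $C_0=C_0(d)\ge1$,
$$\mathbb EX\le2C_d\int_0^\infty\vartheta^{d-2}e^{-c_dN\vartheta^{d+1}}d\vartheta\le C_0N^{-\frac{d-1}{d+1}}.\tag{18}$$

**Step 2: a target with an atom.** Let $\theta=N^{-2/(d+1)}/(16C_0)$ and $\rho=(1-\theta)\delta_0+\theta\gamma$. Take any optimal partition, and normalize the potentials by $\min_i\psi_i=0$. Let $H=\{i:\rho_i(\{0\})<1/2\}$.

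If $i\notin H$, then $0\in P_i$, so $\psi_i=0$. For such $i$, any $x\in\Gamma_i$ and any $j\ne i$,
$$\ell_i(x)=\langle x,y_i\rangle>\langle x,y_j\rangle\ge\ell_j(x).$$
So $\Gamma_i$ does not meet $P_j$. It follows that the non-atomic mass of $\sum_{j\in H}\rho_j$ is carried by $\bigcup_{j\in H}\Gamma_j$. By the Cauchy–Schwarz inequality,
$$\tfrac12\#H\le N\theta\sum_{j\in H}\gamma(\Gamma_j)\le N\theta\sqrt{X\,\#H}.$$
Thus $\#H\le4N^2\theta^2X$.

For $i\notin H$ we have $|b_i|\le1/2$. On the other hand, $\rho\{|x|\ge3/4\}=\theta(1-(3/4)^d)\ge7\theta/16$. Every coupling of $\rho$ and $\mu_B$ must therefore move a mass of at least $7\theta/16-\#H/N$ over a distance of at least $1/4$. This gives
$$W_p^p(\rho,\mu_B)\ge4^{-p}\big(\tfrac7{16}\theta-4N\theta^2X\big).\tag{19}$$
By (18), the right side has expectation at least $4^{-p}\cdot3\theta/16$.

**Step 3: passing to a density.** Let $\rho^\eta$ be obtained from $\rho$ by replacing $\delta_0$ with the uniform probability on the centered ball of radius $\eta<1$. Then $\rho^\eta$ has a density and $\rho^\eta\ge\theta\gamma$.

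Fix the cloud and let $\eta\to0$ along a sequence. By compactness and continuity of $W_2$, every subsequence of the optimal partitions of $\rho^\eta$ has a further subsequence converging weakly to an optimal partition of $\rho$. The bound (19) holds for every optimal partition of $\rho$. Its right side is therefore also a lower bound for $\liminf_{\eta\to0}W_p^p(\rho^\eta,\mu_{B^\eta})$. By Fatou's lemma, some deterministic $\eta>0$ satisfies $\mathbb E\,W_p^p(\rho^\eta,\mu_{B^\eta})\ge4^{-p}\theta/8$. ∎

### B.8 Proof of Corollary 1

The first claim follows from Proposition 1 and Theorem 1. Now assume the hypotheses of Theorem 2, and choose $h$ so that $N$ balls of radius $h$ have total volume $|\Omega|/2$. For any cloud, a $\rho$-mass of at least $m|\Omega|/2$ lies at distance at least $h$ from all of its points. Hence
$$\min F\ge c_d\,m\,|\Omega|^{1+2/d}N^{-2/d},$$
and Theorem 2 gives $\mathbb ER_2^0\le C\min F$. When $\tau_k=1$, (5) gives $2F(Y^k)\le R_2^0$ for all $k\ge1$. ∎
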